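# A Harmonic Inequality for Chance-Constrained Set Multicover, Valid up to Risk Level 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint of the chance-constrained set multicover problem (CC-SMCP) asks that at least $k$ selected sets cover an item with probability at least $1-\epsilon$, where set $j$ covers the item independently with probability $p_j$. Linear descriptions of this constraint are known for $k=1$, by the log-transformation, and for equal probabilities, by the incomplete beta function. We observe that both are the same inequality, $\sum_j x_j/d(p_j)\ge 1$, where $d(p)$ is the (real) number of sets of probability $p$ that just meets the requirement. We prove that this inequality is valid for every $k$, all probabilities, and every $\epsilon\le 1/2$. For each $\epsilon>1/2$ it fails when $k$ is large. Conversely, raising the right-hand side to $2$ guarantees feasibility, and the constant $2$ is best possible. It follows that mixing component types in a $k$-out-of-$n$ system with a reliability target of at least $1/2$ saves less than the price of one component.

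## 1. Introduction

Yao, Fan and Krokhmal (2024) introduced the *chance-constrained set multicover problem*

$$
\textbf{[CC-SMCP]}\qquad \min\Big\{\sum_{j\in[n]}c_jx_j:\ \mathbb P\Big[\sum_{j\in[n]}\tilde a_{ij}x_j\ge k_i\Big]\ge 1-\epsilon_i\ \ \forall i\in[m],\ \ x\in B\subseteq\{0,1\}^n\Big\}.
$$

The Bernoulli variable $\tilde a_{ij}$ records whether set $j$ covers item $i$, and the variables in each row are independent. In a facility location model, for instance, each district must be reached by $k_i$ open stations although roads may be blocked. Dropping the index $i$, one constraint defines the *probabilistic covering set*

$$
X=\Big\{x\in\{0,1\}^n:\ \mathbb P\Big[\sum_{j}\tilde a_jx_j\ge k\Big]\ge1-\epsilon\Big\},\qquad p_j:=\mathbb P[\tilde a_j=1].
$$

Yao et al. describe $X$ by a linear inequality in two special cases, using a different method for each. If $k=1$, the inequality is

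$$
\sum_j x_j\log(1-p_j)\le\log\epsilon. \tag{1}
$$

If all $p_j$ equal $p$, it is

$$
\sum_j x_j\ge\bar d(p):=\min\{d\in\mathbb Z:\ d\ge k,\ I_p(k,d-k+1)\ge1-\epsilon\}, \tag{2}
$$

where $I_p$ is the regularized incomplete beta function.

These two inequalities have a common form. For $0<p<1$, let $d(p)$ be the unique real number $d>k-1$ with

$$
I_p(k,d-k+1)=1-\epsilon .
$$

Then $\bar d(p)=\lceil d(p)\rceil$, and $d(p)=\log\epsilon/\log(1-p)$ when $k=1$. On binary vectors, both (1) and (2) therefore read

$$
W(x):=\sum_{j}\frac{x_j}{d(p_j)}\ \ge\ 1. \tag{3}
$$

We call (3) the *harmonic inequality*. It credits each set with the share of the requirement that it would carry among sets like itself. This paper asks whether (3) remains valid outside the two special cases. Equivalently, can sets of different reliabilities achieve together more than the sum of their shares? We show that they cannot, provided that $\epsilon\le1/2$.

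### 1.1. Literature review on chance-constrained set covering

Inequality (1) was used by Haight et al. (2000), Fischetti and Monaci (2012), and Ahmed and Papageorgiou (2013). For general $k$, Yao et al. (2024) give an inclusion–exclusion reformulation with exponentially many auxiliary variables, together with a hierarchy of truncations. Related covering models have been treated by oracle-based cuts (Wu and Küçükyavuz, 2019) and by bicriteria approximation (Xie and Ahmed, 2020).

Some simple linear inequalities are valid for every $k$. One is (1) itself. Markov's inequality gives $\sum_jp_jx_j\ge k(1-\epsilon)$, which Yao et al. use for equal probabilities. For $\epsilon<1/2$, the median theorem of Jogdeo and Samuels (1968) gives $\sum_jp_jx_j\ge k-1$. Inequality (1) ignores $k$, and the right-hand sides of the other two stay bounded as $\epsilon\to0$. Each can therefore be weak by an unbounded factor, even for equal probabilities.

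### 1.2. Literature review on Poisson binomial tails

The classical comparisons of Hoeffding (1956) and Boland et al. (2002) bound a sum of independent Bernoulli variables by one binomial variable, with the same number of trials and an averaged success probability. Tang and Tang (2019) survey this subject. In reliability theory, Derman et al. (1974) give conditions under which a budget is best divided equally among a fixed number of components. Inequality (3) is of a different kind, since it compares the sum with several binomial variables that have different numbers of trials. We have not found it in the literature.

The case $\epsilon=1/2$ is related to the median of the gamma distribution (Chen and Rubin, 1986). Alzer (2006) proved that this median is convex along integer shapes, and Berg and Pedersen (2008) proved it for real shapes. Alzer's convexity inequality is a limiting case of (3); see Remark 1.

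Our proofs use two classical devices. One is the sign-change criterion of Karlin and Novikoff (1963). The other, familiar from work on the gamma median, pairs the two points at which a unimodal function takes the same value. The gamma limit of the monotonicity in our Lemma A.2 appears in Lyon (2026, Lemma 3), in a study of beta medians.

### 1.3. Contributions

1. We prove that (3) is valid for $X$ whenever $\epsilon\le1/2$. For every $\epsilon>1/2$ and large $k$, it is not.
2. We prove that $W(x)\ge2$ implies $x\in X$, and that the constant $2$ cannot be lowered for any $k\ge2$. No other valid linear inequality achieves a constant below $2-1/k$ on all instances.
3. We give conditions under which (3) defines a facet, and we bound the benefit of mixing component types in $k$-out-of-$n$ systems.

Section 2 states the main results, and Section 3 applies them to two special cases. Section 4 derives the harmonic inequality from three lemmas, and Section 5 concludes. The appendices contain the remaining proofs.

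## 2. Linear Outer and Inner Approximations

The function $d(p)$ is continuous and strictly decreasing in $p$, and it is strictly decreasing in $\epsilon$. We extend it by its limits $d(0)=\infty$ and $d(1)=k-1$. When $k=1$, we assume that all $p_j<1$.

### 2.1. The harmonic inequality

**Theorem 1.** *Let $k\ge1$ and $0<\epsilon\le1/2$. Then $W(x)\ge1$ for every $x\in X$.*

For integer numbers of trials, the theorem takes a form that involves no special functions.

**Corollary 1.** *Let $d_1,\dots,d_n\ge k$ be integers with $\sum_j1/d_j\le1$. Then*

$$
\mathbb P\Big[\sum_{j}\tilde a_j\ge k\Big]\le\max\Big\{\frac12,\ \max_{j}\mathbb P\big[\mathrm{Bin}(d_j,p_j)\ge k\big]\Big\}.
$$

*Proof.* Write the right-hand side as $1-\epsilon$. We may assume that $\epsilon>0$, so that $p_j<1$ and $d(p_j)\ge d_j$ for all $j$. If the left-hand side were larger, the all-ones vector would be feasible at some risk level $\epsilon'<\epsilon$. At that level $W<\sum_j1/d_j\le1$, which contradicts Theorem 1. ∎

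**Example 1.** Let $k=2$ and $\epsilon=0.05$. Select $n_1$ sets of probability $0.9$ and $n_2$ sets of probability $0.5$. Here $d(0.9)\approx2.70$ and $d(0.5)\approx7.39$. The table gives the smallest $n_2$ allowed by each condition.

| Condition | $n_1=0$ | $n_1=1$ | $n_1=2$ | $n_1=3$ |
|---|---|---|---|---|
| Markov's inequality | 4 | 2 | 1 | 0 |
| Inequality (1) | 5 | 1 | 0 | 0 |
| Harmonic inequality (3) | 8 | 5 | 2 | 0 |
| Chance constraint | 8 | 5 | 3 | 0 |

**Remark 1 (Relationship to gamma quantiles).** Let $\gamma(a)$ be the $\epsilon$-quantile of the gamma distribution with shape $a$, where $\epsilon\le 1/2$. Theorem 1 implies $\gamma(s-1)+\gamma(s+1)\ge2\gamma(s)$ for integers $s\ge2$.

Otherwise, choose $a_1>s-1$ and $a_2>s+1$ with $\gamma(a_1)+\gamma(a_2)<2\gamma(s)$. Select $k-1+s$ sets, half with probability $1-\gamma(a_1)/k$ and half with probability $1-\gamma(a_2)/k$. As $k\to\infty$, the number of sets that fail converges to a Poisson variable with mean below $\gamma(s)$. The selection is therefore feasible for large $k$. However, $d(1-\gamma(a)/k)=k-1+a+o(1)$, and so

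$$
W=1-\frac{(a_1+a_2)/2-s}{k}+o(1/k)<1 .
$$

### 2.2. Inner approximation

The same linear form also certifies feasibility. The proof uses a Chernoff bound, as does the Bernstein approximation of Nemirovski and Shapiro (2007).

**Theorem 2.** *Let $k\ge1$ and $0<\epsilon\le1/2$. For every $x\in\{0,1\}^n$,*

$$
\mathbb P\Big[\sum_j\tilde a_jx_j\le k-1\Big]\le\epsilon^{\,W(x)-1}.
$$

*Consequently, $\{x: W(x)\ge2\}\subseteq X\subseteq\{x: W(x)\ge1\}$ within $\{0,1\}^n$.*

Suppose that all $\epsilon_i\le1/2$, and let $W_i$ be the linear form of item $i$. Consider the deterministic covering program

$$
\min\{c^Tx:\ W_i(x)\ge t\ \ \forall i\in[m],\ x\in B\}.
$$

It is a relaxation of CC-SMCP for $t=1$ and a restriction for $t=2$. It has one row per item and no auxiliary variables, and each coefficient can be found by bisection.

### 2.3. Sharpness of the constants

**Proposition 1.** *Fix $\epsilon\in(1/2,1)$. For every sufficiently large $k$, there is an instance for which (3) is not valid. The same instance violates every inequality $\sum_jw(p_j)x_j\ge1$ whose coefficient function $w$ reproduces (2) for equal probabilities.*

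**Proposition 2.** *Fix $k\ge2$ and $\delta>0$. For every sufficiently small $\epsilon$, there is an instance with the following properties.*

1. *Some $x\notin X$ has $W(x)>2-\delta$.*
2. *For every inequality $w^Tx\ge1$ that is valid for $X$, some $x\notin X$ has $w^Tx>2-1/k-\delta$.*

## 3. Consequences for Two Special Cases

### 3.1. Case when the numbers $d(p_j)$ are integers

**Proposition 3.** *Let $\epsilon\le1/2$. Suppose that each $d(p_j)$ is an integer at least $k$, and that each value $p_j$ is shared by more than $d(p_j)$ sets. Then (3) defines a facet of $\operatorname{conv}(X)$.*

*Proof.* Group the sets by probability. In the group with probability $p$, every choice of $d(p)$ sets is feasible and satisfies (3) with equality. The incidence vectors of these choices span the coordinate space of the group. Hence there are $n$ linearly independent tight points. The all-ones vector is feasible and not tight, so Theorem 1 gives a facet. ∎

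### 3.2. Case when each set has unlimited copies

With one item and unlimited copies of each set, CC-SMCP becomes the design of a $k$-out-of-$n$ system from a catalogue of component types. Type $j$ has cost $c_j>0$ and reliability $p_j\in(0,1)$.

**Proposition 4.** *Let $\epsilon\le1/2$, and let $j^*$ minimize $c_jd(p_j)$. The least cost $\mathrm{opt}$ of a system with reliability at least $1-\epsilon$ satisfies*

$$
c_{j^*}\,d(p_{j^*})\le \mathrm{opt}\le c_{j^*}\lceil d(p_{j^*})\rceil .
$$

*Proof.* Every type has $c_j\ge c_{j^*}d(p_{j^*})/d(p_j)$. Summing over the components of a feasible system and applying Theorem 1 gives the lower bound. The upper bound is the cost of a system that uses only type $j^*$. ∎

Thus mixing types saves less than the price of one component of type $j^*$. It saves nothing when $d(p_{j^*})$ is an integer.

## 4. Comparison with Identical Sets

For $k=1$ the failure probability equals $\epsilon^{W(x)}$, which gives Theorems 1 and 2. From now on, let $k\ge2$ and $r:=k-1$.

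We prove Theorem 1 by a deformation. The least reliable selected sets form a block. We raise their common probability $p$ and shrink the block, allowing it a real size, so that the failure probability stays constant. Whenever $p$ reaches the probability of another set, that set joins the block. At the end all sets are identical and $W=1$. The task is to show that $W$ never increases along the way.

### 4.1. Exchange rates

For $p\in(0,1)$, put $q=1-p$ and $\rho=p/q$. Let $G_a$ denote a gamma variable with shape $a$ and scale one, with $G_a=0$ for $a\le0$. Distinct gamma variables are always independent. Define

$$
U(\ell,a):=\mathbb P[G_\ell>\rho G_a]=1-I_p(\ell,a)\qquad(\ell,a>0),
$$

and $U(\ell,a)=0$ for $\ell\le0$. On $(0,\infty)^2$, this function increases strictly from $0$ to $1$ in $\ell$ and decreases strictly from $1$ to $0$ in $a$. The standard recurrence of the incomplete beta function is

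$$
U(y+1,a)-U(y,a)=\frac{\Gamma(y+a)}{\Gamma(y+1)\Gamma(a)}\,p^yq^a\qquad(y\ge0). \tag{4}
$$

Let $g_a$ be the density of $\rho G_a$, taken to be zero on $(-\infty,0]$. For a real random variable $T$ independent of $G_a$, set

$$
F(T,a)=\mathbb P[T>\rho G_a],\qquad A(T,a)=-\partial_aF(T,a),\qquad b(T,a)=\mathbb E\,g_a(T),\qquad\theta(T,a)=\frac{A(T,a)}{b(T,a)} .
$$

Direct integration gives

$$
b(G_\ell,a)=\frac{\Gamma(\ell+a-1)}{\Gamma(\ell)\Gamma(a)}\,p^{\ell-1}q^a\qquad(\ell+a>1), \tag{5}
$$

and $A(G_\ell,a)>0$ by Lemma A.4. The ratio $\theta$ governs the exchange between the size of the block and its reliability.

**Lemma 1.** *Let $\nu\ge0$ and $p_1,\dots,p_\nu\in(p,1)$. Let $K$ be a sum of independent Bernoulli variables with success probabilities $\kappa_j=(p_j-p)/q$. With $a$ and the $p_j$ held fixed,*

$$
\partial_pF(G_{k-K},a)=-\frac{a+r-\nu}{q}\;b(G_{k-K},a).
$$

The next lemma replaces the random threshold $k-K$ by a deterministic real threshold. It holds at every risk level.

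**Lemma 2.** *Let $K$ be a sum of $\nu\ge1$ independent Bernoulli variables with success probabilities in $(0,1)$. Let $F(G_{k-K},a)=\epsilon$, and suppose that $a>1$ or $\nu\le r$. Then there exist $\ell\in(0,k]$ and $a'\ge a$, with $\ell+a'>1$, such that*

$$
U(\ell,a')=\epsilon\qquad\text{and}\qquad\theta(G_{k-K},a)\le\theta(G_\ell,a').
$$

The last lemma compares deterministic thresholds. It is the only step in the proof of Theorem 1 that uses $\epsilon\le1/2$.

**Lemma 3.** *Let $0<\ell\le k$, $\ell+a'>1$ and $U(\ell,a')=U(k,a_0)=\epsilon\le1/2$. Then $\theta(G_\ell,a')\le\theta(G_k,a_0)$.*

### 4.2. Proof of Theorem 1

Let $x\in X$. Discard the unselected sets and those with $p_j=0$. Call the remaining probabilities $p_1,\dots,p_n$, so that $n\ge k$, and let $Z=\sum_j\tilde a_j$.

Assume first that all $p_j<1$. Lowering $\epsilon$ only lowers $W$, so we may assume that $\mathbb P[Z\le r]=\epsilon$.

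For $p\in[p_{\min},p_{\max}]$, let $\nu(p)$ be the number of indices with $p_j>p$. Let $K_p$ be a sum of independent Bernoulli variables with success probabilities $(p_j-p)^+/q$, and put $\Psi(p,a)=F(G_{k-K_p},a)$.

At $p=p_{\min}$, trial $j$ can be performed as a first attempt with probability $(p_j-p)/q$, followed on failure by a second attempt with probability $p$. Since $\mathbb P[\mathrm{Bin}(n-i,p)\le r-i]=U(k-i,n-r)$, conditioning on the first attempts gives

$$
\Psi(p_{\min},n-r)=\epsilon .
$$

For each $p$, the function $\Psi(p,\cdot)$ decreases strictly from $\mathbb P[K_p\le r]$ to $0$. Moreover, $\mathbb P[K_p\le r]\ge\mathbb P[K_{p_{\min}}\le r]>\epsilon$. So the equation $\Psi(p,a(p))=\epsilon$ defines a continuous function $a(p)>0$, which is smooth between consecutive values of the $p_j$.

Define the block size $\lambda(p)=a(p)+r-\nu(p)$ and the total weight

$$
\mathcal W(p)=\frac{\lambda(p)}{d(p)}+\sum_{j:\,p_j>p}\frac1{d(p_j)}=\frac{a(p)+r}{d(p)}+\sum_j\Big(\frac1{d(p_j)}-\frac1{d(p)}\Big)^+ .
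$$

The second expression shows that $\mathcal W$ is continuous. We have $\mathcal W(p_{\min})=W(x)$. At $p_{\max}$ we have $K_p=0$ and $a+r=d(p)$, so $\mathcal W(p_{\max})=1$.

Between consecutive values of the $p_j$, Lemma 1 and implicit differentiation give

$$
\lambda'=-\frac{\lambda}{q\,\theta(G_{k-K_p},a(p))},\qquad d'=-\frac{d}{q\,\theta(G_k,d-r)} . \tag{6}
$$

The second equation is the case $\nu=0$. The block size is positive at $p_{\min}$, keeps its sign between consecutive $p_j$ by (6), and jumps upward at each later $p_j$. Hence $\lambda>0$ throughout. In particular, $a(p)\le1$ implies $\nu(p)<k$.

Lemmas 2 and 3 therefore apply, and they give $\theta(G_{k-K_p},a(p))\le\theta(G_k,d-r)$. By (6), $\lambda/d$ is nonincreasing between consecutive $p_j$. Thus $\mathcal W$ is nonincreasing, and $W(x)\ge1$.

Now suppose that some $p_j=1$. Add one more set with probability $\delta\in(0,1)$. The failure probability becomes $\mathbb P[Z\le r]-\delta\,\mathbb P[Z=r]$. This is strictly below $\epsilon$, because the support of $Z$ is an interval of integers, so that $\mathbb P[Z\le r]=\epsilon$ forces $\mathbb P[Z=r]>0$. The selection stays feasible when the probabilities equal to $1$ are replaced by $1-\delta'$, for all small $\delta'>0$. Apply the case already proved, and let $\delta'\to0$ and then $\delta\to0$. ∎

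## 5. Conclusion

The log-transformation and the equal-probability reformulation of CC-SMCP are instances of one linear inequality, which holds for all independent Bernoulli data when $\epsilon\le1/2$. It determines the probabilistic covering set up to a factor of two in the right-hand side, and both constants are sharp.

The threshold $1/2$ is the best one that serves all $k$. The largest admissible risk level for a fixed $k$ remains open. We have also not tested the inequality as a cut in the outer-approximation algorithm of Yao et al.

## Appendix A. Preliminaries

### A.1. Sign changes

A function or sequence has *type* $(+,-,+)$ if its domain splits into three consecutive intervals, possibly empty, on which it is $\ge0$, $\le0$ and $\ge0$. Other types are defined in the same way.

**Lemma A.1** (Karlin and Novikoff, 1963). *Let $\int h=0$ on an open interval, and assume that the integrals below exist.*

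1. *If $h$ has type $(+,-)$ and $\phi$ is nonincreasing, then $\int h\phi\ge0$.*
2. *If $h$ has type $(+,-,+)$, $\xi$ is continuous and strictly monotone with $\int h\xi=0$, and $\phi$ is convex, then $\int h\,\phi(\xi)\ge0$.*

*Proof.* In the first case, subtract from $\phi$ its value at the switching point. In the second, subtract from $\phi(\xi)$ the affine function of $\xi$ that agrees with it at the two switching points. The integrand becomes nonnegative. If there are fewer switching points, the vanishing integrals force $h=0$ almost everywhere. ∎

### A.2. Pairing points of equal level

Let $\vartheta\in(0,1)$ and $Y(Q)=\vartheta\log Q+(1-\vartheta)\log(1-Q)$. Each value below the maximum of $Y$ is taken at two points $Q_-<\vartheta<Q_+$. As this value decreases, $v=\log\frac{Q_+(1-Q_-)}{Q_-(1-Q_+)}$ increases from $0$ to $\infty$. The equation $Y(Q_-)=Y(Q_+)$ gives

$$
Q_+=e^{(1-\vartheta)v}Q_-,\qquad1-Q_+=e^{-\vartheta v}(1-Q_-),\qquad Q_-=\frac{e^{\vartheta v}-1}{e^v-1}. \tag{A.1}
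$$

Under the substitution $y=Y(Q)$, the two branches of the measure $Q^{a-1}(1-Q)^{k-1}dQ$ have densities

$$
w_\pm=\frac{Q_\pm^{a-1}(1-Q_\pm)^{k-1}}{|Y'(Q_\pm)|}.
$$

**Lemma A.2.** *We have*

$$
\frac{w_+}{w_-}=e^{v(\chi(v)-\eta)},\qquad\eta=(k-1)\vartheta-(a-1)(1-\vartheta),
$$

*where $\chi$ is monotone on $(0,\infty)$, with $\chi(0+)=\frac23(1-2\vartheta)$ and $\chi(\infty)=1-2\vartheta$.*

*Proof.* Put $M(v)=\vartheta e^{(1-\vartheta)v}+(1-\vartheta)e^{-\vartheta v}-1$. By (A.1),

$$
\vartheta-Q_-=\frac{e^{\vartheta v}M(v)}{e^v-1},\qquad Q_+-\vartheta=\frac{e^{(1-\vartheta)v}M(-v)}{e^v-1}.
$$

Since $|Y'(Q)|=|Q-\vartheta|/(Q(1-Q))$, the formula holds with $\chi(v)=v^{-1}\log(M(v)/M(-v))$. The limit at infinity is immediate. The limit at zero follows from

$$
M(v)=\vartheta(1-\vartheta)\big(v^2/2+(1-2\vartheta)v^3/6\big)+O(v^4).
$$

Replacing $\vartheta$ by $1-\vartheta$ changes the sign of $\chi$. It therefore suffices to prove monotonicity for $\vartheta<1/2$. Let

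$$
\tau_1(u)=(1-\vartheta)(u+\vartheta),\qquad\tau_2(u)=\vartheta(1-\vartheta-u),\qquad\tau=\min(\tau_1,\tau_2)^+ .
$$

Two integrations by parts give $M(v)=v^2\int e^{vu}\tau(u)\,du$. Hence, for $c>0$,

$$
\chi(v)>2c\iff\int_0^\infty\sinh(vu)\,[\tau(c+u)-\tau(c-u)]\,du>0 .
$$

Here $\tau(c+u)=\tau_2(c+u)^+$ and $\tau_2(c+u)\le\tau_2(c-u)$, while

$$
\tau_2(c+u)-\tau_1(c-u)=(1-2\vartheta)u-c .
$$

So the bracket has type $(-,+)$, with switching point $u_0=c/(1-2\vartheta)$.

For $v_2>v_1$, the ratio $\sinh(v_2u)/\sinh(v_1u)$ increases in $u$. The integral at $v_2$ is therefore at least the integral at $v_1$ times the value of this ratio at $u_0$. Thus $\chi(v_1)>2c$ implies $\chi(v_2)>2c$, for every $c>0$. As $\chi(0+)>0$, the function $\chi$ is positive and nondecreasing. ∎

### A.3. Ratios of Poisson binomial probabilities

**Lemma A.3.** *Let $K$ be a sum of $\nu$ independent Bernoulli variables with success probabilities $\kappa_j\in(0,1)$. Put $\pi_i=\mathbb P[K=i]$ and $z_i=\pi_{i-1}/\pi_i$. Then the sequence $0=z_0,z_1,\dots,z_\nu$ is convex, and hence increasing.*

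*Proof.* Fix $2\le i\le\nu$. The polynomial

$$
\sum_{l=0}^i\pi_{i-l}\frac{s^l}{l!}=\prod_{j=1}^\nu\Big(1-\kappa_j+\kappa_j\frac{d}{ds}\Big)\frac{s^i}{i!}
$$

has positive coefficients, and it has only real roots by Rolle's theorem. Write it as $\pi_i\prod_l(1+u_ls)$ with $u_l>0$, and let $S_t=\sum_lu_l^t$. Comparing coefficients gives

$$
\frac{\pi_{i-1}}{\pi_i}=S_1,\qquad\frac{\pi_{i-2}}{\pi_i}=S_1^2-S_2,\qquad\frac{\pi_{i-3}}{\pi_i}=S_1^3-3S_1S_2+2S_3 .
$$

By the Cauchy–Schwarz inequality,

$$
z_i-2z_{i-1}+z_{i-2}=\frac{2(S_1S_3-S_2^2)}{S_1(S_1^2-S_2)}\ge0. \qquad\blacksquare
$$

### A.4. Differences of gamma variables

**Lemma A.4.** *Let $\ell,a>0$ with $\ell+a>1$. The density $f$ of $G_\ell-\rho G_a$ is positive, bounded and continuous, and*

$$
b(G_\ell,a)=f(0),\qquad A(G_\ell,a)=\int_0^\infty E_1(u/\rho)f(u)\,du,\qquad\partial_\ell U(\ell,a)=\int_0^\infty E_1(u)f(-u)\,du, \tag{A.2}
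$$

*where $E_1(u)=\int_u^\infty e^{-s}\,ds/s$. For $u\ne0$, the function $R(u)=e^uf(u)$ satisfies*

$$
uR''=\Big(\ell+a-2+\frac up\Big)R'-\frac{\ell-1}{p}R . \tag{A.3}
$$

*Proof.* Up to one positive constant factor, convolution gives, for $u>0$,

$$
R(u)=\int_0^\infty(u+s)^{\ell-1}s^{a-1}e^{-s/p}\,ds,\qquad R(-u)=e^{-u/p}\int_0^\infty(u+s)^{a-1}s^{\ell-1}e^{-s/p}\,ds . \tag{A.4}
$$

Both expressions have the same finite limit at $u=0$, and the stated properties of $f$ follow.

Equation (A.3) for $u>0$ follows by expanding $\int_0^\infty\frac{d}{ds}\big[(u+s)^{\ell-2}s^ae^{-s/p}\big]ds=0$. The second integral in (A.4) satisfies the same equation with $\ell$ and $a$ exchanged. Substituting it gives (A.3) for $u<0$.

Finally, for $h>0$,

$$
U(\ell,a)-U(\ell,a+h)=\int_0^\infty\mathbb P[\rho G_h>u]f(u)\,du,\qquad U(\ell+h,a)-U(\ell,a)=\int_0^\infty\mathbb P[G_h>u]f(-u)\,du .
$$

The ratio $\mathbb P[G_h>u]/h$ tends to $E_1(u)$ as $h\to0$, and it is at most $2(E_1(u)+e^{-u})$ for $h\le1$. Dominated convergence gives (A.2). ∎

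## Appendix B. Proofs

### B.1. Proof of Lemma 1

Let

$$
\Pi(\zeta)=\Big(\frac q{1-p\zeta}\Big)^a\prod_{j=1}^\nu(1-\kappa_j+\kappa_j\zeta).
$$

By (4) and (5), $F(G_{k-K},a)$ is the coefficient of $\zeta^r$ in $\Pi/(1-\zeta)$, and $b(G_{k-K},a)$ is the coefficient of $\zeta^r$ in $\Pi$. Since $1-\kappa_j=(1-p_j)/q$,

$$
\partial_p\log\Pi=\frac{1-\zeta}q\Big(\sum_j\frac{1-\kappa_j}{1-\kappa_j+\kappa_j\zeta}-\frac a{1-p\zeta}\Big)=\frac{1-\zeta}q\Big(\nu-a-\frac{\zeta\,\partial_\zeta\Pi}{\Pi}\Big).
$$

Multiply by $\Pi/(1-\zeta)$ and take the coefficient of $\zeta^r$. ∎

### B.2. Proof of Lemma 2

Write $T=G_{k-K}$. We first count sign changes.

**Lemma B.1.** *For $0<\ell\le k$ and $\alpha\ge0$, let $\Delta(s)=\mathbb P[T>s]-\mathbb P[G_\ell-\rho G_\alpha>s]$ on $(0,\infty)$.*

1. *If $\alpha=0$, then $\Delta$ has type $(-,+)$.*
2. *If $\alpha>0$, then $\Delta$ has type $(+,-,+)$.*
3. *If $\alpha>0$ and $\ell=k$, then $\Delta$ has type $(+,-)$.*

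*Proof (of Lemma B.1).* We use $\pi_i$ and $z_i$ from Lemma A.3. If $\alpha=0$, then

$$
-\Delta'(s)=e^{-s}s^{\ell-1}\Big[\sum_{i=0}^r\frac{\pi_i\,s^{k-i-\ell}}{(r-i)!}-\frac1{\Gamma(\ell)}\Big].
$$

The bracket is convex in $\log s$, so $\Delta'$ has type $(-,+,-)$. Together with $\Delta(0+)=-\mathbb P[K\ge k]\le0$ and $\Delta(\infty)=0$, this proves the first claim.

Now let $\alpha>0$. Put $L=\lceil\ell\rceil$, $\delta=\ell-L+1\in(0,1]$ and $i_0=k-L$.

*Step 1: a discrete comparison.* Define an integer-valued variable $K'$ by

$$
\mathbb P[K'\le i]=U(\ell-r+i,\alpha).
$$

Its probabilities $\pi'_i$ are positive exactly for $i\ge i_0$. For $i>i_0$, put $z'_i=\pi'_{i-1}/\pi'_i$ and $y_i=\delta+i-i_0-1$. By (4),

$$
z'_i=\frac{y_i}{p\,(y_i+\alpha-1)}\qquad(i\ge i_0+2). \tag{B.1}
$$

For the first ratio, with $\mathrm B$ denoting the beta function,

$$
\pi'_{i_0}=\int_p^1\frac{u^{\delta-1}(1-u)^{\alpha-1}}{\mathrm B(\delta,\alpha)}\,du\le\frac{p^{\delta-1}q^\alpha}{\alpha\,\mathrm B(\delta,\alpha)},\qquad\pi'_{i_0+1}=\frac{p^\delta q^\alpha}{\delta\,\mathrm B(\delta,\alpha)} .
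$$

Thus $z'_{i_0+1}\le\delta/(p\alpha)$, with equality if $\delta=1$.

We claim that $J=\{i:\ i_0<i\le\nu,\ z_i<z'_i\}$ is an interval.

- If $\alpha\ge1$, the right-hand side of (B.1) is concave in $i$, and $z'_{i_0+1}$ is at most its value at $i_0+1$. So $z'$ is concave, and $z'-z$ is concave by Lemma A.3.
- If $\alpha<1$, then $z'-z$ decreases for $i\ge i_0+2$. So $J$ consists of an initial segment of that range, possibly together with $i_0+1$.

If $\ell=k$, then $i_0=0$ and $z'_i/i=1/(p(i+\alpha-1))$ decreases for $i\ge1$, while $z_i/i$ is nondecreasing. In that case $J$ is an initial segment of $\{1,\dots,\nu\}$.

For $i>i_0$, the ratio $\pi_i/\pi'_i$ exceeds its predecessor exactly when $i\in J$. For $i<i_0$, we have $\pi_i\ge0=\pi'_i$. Hence $\pi-\pi'$ has type $(+,-,+,-)$, and it has type $(-,+,-)$ if $\ell=k$. Its partial sums

$$
D_i=\mathbb P[K\le i]-\mathbb P[K'\le i]
$$

tend to zero. They therefore have type $(+,-,+)$, and type $(-,+)$ if $\ell=k$.

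*Step 2: transfer to $\Delta$.* Let $\mathcal S_t(s)=e^s\,\mathbb P[G_t-\rho G_\alpha>s]$ for $s>0$. The identity

$$
e^u\,\mathbb P[G_t>u]=\frac1{\Gamma(t)}\int_0^\infty(u+v)^{t-1}e^{-v}\,dv\qquad(u>0)
$$

shows that $\mathcal S_t'=\mathcal S_{t-1}$ for $t\ge1$, and that $\mathcal S_t'\le0$ for $0<t\le1$. Put

$$
\varphi(s):=e^s\Delta(s)=\sum_{j=0}^r\mathbb P[K\le r-j]\frac{s^j}{j!}-\mathcal S_\ell(s).
$$

Then $\varphi^{(L)}\ge0$, with $\varphi^{(L)}=0$ if $\ell=k$. Also, $\varphi^{(j)}(0+)=D_{r-j}$ for $0\le j<L$.

We use the following elementary rule. If $h'$ has a given type, and $h(0+)$ is zero or has the first sign of that type, then $h$ has the same type.

Apply the rule to $\varphi^{(j)}$ for $j=L-1,\dots,0$, which reads the $D_i$ in increasing order of $i$. Along the first nonnegative stretch of $D$, the derivatives have type $(+)$. Along the nonpositive stretch they have type $(-,+)$, and along the last stretch they have type $(+,-,+)$. This proves the second claim.

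If $\ell=k$, start instead from $\varphi^{(L)}=0$, which has type $(-)$. The derivatives have type $(-)$ along the nonpositive stretch of $D$, and type $(+,-)$ afterwards. ∎

*Proof (of Lemma 2).* Define $\ell_1$ by $U(\ell_1,a)=\epsilon$. Since $\epsilon=\mathbb E\,U(k-K,a)<U(k,a)$, we have $\ell_1<k$. For $\ell\in[\ell_1,k]$, define $\alpha(\ell)$ by $U(\ell,a+\alpha(\ell))=\epsilon$. This function is continuous, vanishes at $\ell_1$, and is positive elsewhere.

Write $a'=a+\alpha(\ell)$, and let $\Delta_\ell$ be the corresponding function of Lemma B.1. Gamma shapes add under convolution, so the pairs $(G_\ell-\rho G_{\alpha(\ell)},a)$ and $(G_\ell,a')$ have the same values of $F$, $A$ and $b$. Hence $\int_0^\infty\Delta_\ell\,g_a=0$.

Up to terms that do not depend on $s$, we have $\partial_a\log g_a(s)=\log s$ and $\partial_s\log g_a(s)=(a-1)/s$. Differentiation in $a$ and integration by parts give

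$$
A(T,a)-A(G_\ell,a')=-\int_0^\infty\Delta_\ell\,g_a\log s\,ds,\qquad b(T,a)-b(G_\ell,a')=(a-1)\int_0^\infty\Delta_\ell\,g_a\,\frac{ds}s . \tag{B.2}
$$

The second identity holds if $a>1$, or if $\Delta_\ell(s)=O(s)$ at zero.

*Case $a>1$.* By Lemmas B.1 and A.1(1), the difference $b(T,a)-b(G_\ell,a')$ is nonpositive at $\ell=\ell_1$ and nonnegative at $\ell=k$. It is continuous by (5), so it vanishes at some $\ell$.

For this $\ell$, the function $\Delta_\ell g_a$ has type $(+,-,+)$ and is orthogonal to $1$ and $1/s$. Since $\log s$ is a convex function of $1/s$, Lemma A.1(2) and (B.2) give $A(T,a)\le A(G_\ell,a')$. Thus $\theta(T,a)\le\theta(G_\ell,a')$.

*Case $a\le1$ and $\nu\le r$.* Now $k-K\ge1$, so $\ell_1\ge1$. Take $\ell=\ell_1$ and $a'=a$. Both $T$ and $G_\ell$ are positive and have bounded densities, so $\Delta_\ell(s)=O(s)$. With $\theta_1=\theta(G_\ell,a)>0$, (B.2) gives

$$
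A(T,a)-\theta_1b(T,a)=\int_0^\infty\Delta_\ell\,g_a\Big(\frac{\theta_1(1-a)}s-\log s\Big)ds .
$$

The last factor decreases in $s$, and $\Delta_\ell$ has type $(-,+)$. By Lemma A.1(1), the integral is nonpositive. ∎

### B.3. Proof of Lemma 3

We may assume that $\ell<k$. Then $\beta:=k-\ell$ and $\alpha:=a_0-a'$ are positive. Put

$$
\mu=\alpha(k-1)-\beta(a_0-1).
$$

Let $f$, $R$, $A$, $b$ and $C:=\partial_\ell U$ be the quantities of Lemma A.4 at the point $(k,a_0)$. Tildes denote the same quantities at $(\ell,a')$.

*Step 1: a Wronskian identity.* Let $V=R'\tilde R-R\tilde R'$ and $\omega(u)=|u|^{2-\ell-a'}e^{-u/p}$. By (A.3),

$$
(\omega V)'=\frac{\omega R\tilde R}{u}\,\psi(u),\qquad\psi(u):=(\alpha+\beta)\frac{R'(u)}{R(u)}-\frac\beta p\qquad(u\neq0).
$$

By (A.4), $\omega V\to0$ as $u\to\pm\infty$. Since $V$ has the sign of $(f/\tilde f)'$, we obtain two implications.

- (a) If $\psi\le0$ on $(0,\infty)$, then $V\ge0$ there, and so $f(u)/f(0)\ge\tilde f(u)/\tilde f(0)$ for $u>0$.
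- (b) If $\psi\ge0$ on $(-\infty,0)$, then $V\le0$ there, and so $f(u)/f(0)\ge\tilde f(u)/\tilde f(0)$ for $u<0$.

If $a_0>1$, then $f$ is a convolution of log-concave densities, so $\psi$ is nonincreasing. In this case (A.4) gives

$$
\frac{R'(0+)}{R(0)}=\frac{k-1}{p(k+a_0-2)},\qquad\text{and so}\qquad\psi(0+)=\frac{\mu}{p(k+a_0-2)} .
$$

If $a_0\le1$, then $\mu>0$, and (A.4) gives $R'/R\ge1/p$ on $(-\infty,0)$. Therefore the hypothesis of (a) holds whenever $\mu\le0$, and that of (b) holds whenever $\mu>0$.

If $\mu\le0$, then (a) and (A.2) give $A/b\ge\tilde A/\tilde b$, as required. From now on let $\mu>0$. Then (b) and (A.2) give

$$
C/b\ge\tilde C/\tilde b . \tag{B.3}
$$

*Step 2: the segment between the two parameter points.* Let $\sigma(Q)=1-\epsilon$ for $Q<q$, and $\sigma(Q)=-\epsilon$ for $Q>q$. Then

$$
H(t):=\int_0^1\sigma(Q)\,Q^{a'+\alpha t-1}(1-Q)^{\ell+\beta t-1}dQ=\mathrm B(\ell+\beta t,a'+\alpha t)\,\big[U(\ell+\beta t,a'+\alpha t)-\epsilon\big].
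$$

In particular, $H(0)=H(1)=0$.

Apply Section A.2 with $\vartheta=\alpha/(\alpha+\beta)$ and $a=a_0$, so that $\eta=\mu/(\alpha+\beta)>0$. With $\xi=e^{-(\alpha+\beta)y}$, the substitution $y=Y(Q)$ gives

$$
H(t)=\int_{-\infty}^{Y(\vartheta)}\Sigma(y)\,\xi^{1-t}\,dy,\qquad\Sigma=\sigma(Q_-)w_-+\sigma(Q_+)w_+ .
$$

We claim that $\Sigma$ has type $(-,+,-)$. Let $v$ increase from zero. As long as $Q_-$ and $Q_+$ lie on the same side of $q$, the sign of $\Sigma$ is constant. Afterwards $Q_-<q<Q_+$, and $\Sigma<0$ exactly when

$$
v(\chi(v)-\eta)>\log\frac{1-\epsilon}\epsilon .
$$

The right-hand side is nonnegative because $\epsilon\le1/2$. If the inequality holds at some $v$, then $\chi(v)>\eta>0$. By Lemma A.2, this forces $\vartheta<1/2$, so that $\chi$ is nondecreasing. The inequality then holds for all larger $v$, which proves the claim.

The function $\Sigma$ is orthogonal to $1$ and $\xi$, since $H(1)=H(0)=0$. Lemma A.1(2) yields

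$$
H'(1)=\int\Sigma\cdot(-\log\xi)\,dy\le0,\qquad H'(0)=-\int\Sigma\cdot\xi\log\xi\,dy\ge0 .
$$

These inequalities say that $\beta C\le\alpha A$ and $\beta\tilde C\ge\alpha\tilde A$. Combining them with (B.3),

$$
\frac Ab\ \ge\ \frac\beta\alpha\cdot\frac Cb\ \ge\ \frac\beta\alpha\cdot\frac{\tilde C}{\tilde b}\ \ge\ \frac{\tilde A}{\tilde b}. \qquad\blacksquare
$$

### B.4. Proof of Theorem 2

Put $\zeta=\epsilon^{1/r}$. We show that

$$
1-p+p\zeta\le\epsilon^{1/d(p)}\qquad(0\le p\le1). \tag{B.4}
$$

The theorem then follows from Markov's inequality, since $Z=\sum_j\tilde a_jx_j$ satisfies

$$
\mathbb P[Z\le r]\le\zeta^{-r}\,\mathbb E\,\zeta^Z\le\epsilon^{W(x)-1}.
$$

Equality holds in (B.4) at $p=0$ and $p=1$. For $0<p<1$, let $d=d(p)$ and $a=d-r$. Let $\Phi$ be the distribution function of the $\mathrm{Beta}(a,k)$ law, so that $\Phi(q)=\epsilon$.

Use (A.1) with $\vartheta=a/d$ and $v=-\log\zeta$. Then (B.4) is equivalent to $q\le Q_-(v)$, and hence to $\Phi(Q_-(v))\,e^{rv}\ge1$. With $a$ and $k$ fixed, write

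$$
\Phi(Q_-)\,e^{rv}=\frac{\Phi(Q_-)}{Q_-^{\,a}}\cdot Q_+^{\,a}\cdot e^{(1-\vartheta)rv}.
$$

The function $\Phi(u)/u^a=\int_0^1t^{a-1}(1-ut)^r\,dt/\mathrm B(a,k)$ decreases in $u$, so all three factors increase in $v$. Since $v\ge v_0:=(\log2)/r$, it suffices to show that $\Phi(Q_-(v_0))\ge1/2$.

The function $(t+\frac23)(1-2^{-1/t})$ decreases for $t\ge1$. Indeed, with $u=(\log2)/t$, its derivative is $e^{-u}\big(e^u-1-u-\frac{2u^2}{3\log2}\big)$, and

$$
\frac{e^u-1-u}{u^2}\le\frac{1-\log2}{(\log2)^2}<\frac2{3\log2}.
$$

It follows that

$$
1-Q_-(v_0)=\frac{1-2^{-1/d}}{1-2^{-1/r}}\le\frac{r+2/3}{d+2/3},\qquad\text{that is,}\qquad Q_-(v_0)\ge\vartheta_1:=\frac a{d+2/3}.
$$

Finally, apply Lemma A.2 with $\vartheta_1$ in place of $\vartheta$. Then

$$
\eta=1-\tfrac53\vartheta_1\ge\max\big\{1-2\vartheta_1,\ \tfrac23(1-2\vartheta_1)\big\}\ge\sup_v\chi(v).
$$

Hence $w_+\le w_-$ at every level. Integrating over the levels gives $\Phi(\vartheta_1)\ge1/2$. ∎

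### B.5. Proof of Proposition 1

Let $z>0$ be the $\epsilon$-quantile of the standard normal law. Let $N_t$ be the least number of fair coin tosses that give at least $t$ heads with probability at least $1-\epsilon$. The waiting time for $t$ heads has mean $2t$ and variance $2t$, so the central limit theorem gives

$$
N_t=2t-z\sqrt{2t}+o(\sqrt t).
$$

Select $\lfloor k/2\rfloor$ sets of probability $1$ and $N_{\lceil k/2\rceil}$ sets of probability $1/2$. This selection is feasible.

Both $w=1/d$ and every $w$ that reproduces (2) satisfy $w(1)\le1/(k-1)$ and $w(1/2)\le1/(N_k-1)$. The total weight of the selection is therefore at most

$$
\frac{\lfloor k/2\rfloor}{k-1}+\frac{N_{\lceil k/2\rceil}}{N_k-1}=1-\frac{z}{2\sqrt k}\Big(1-\frac1{\sqrt2}\Big)+o(k^{-1/2}),
$$

which is below $1$ for large $k$. ∎

### B.6. Proof of Proposition 2

Take $k$ sets of probability $1$ and $D=\lceil d(1/2)\rceil$ sets of probability $1/2$. Each of the two groups is feasible by itself.

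Let $s$ be the largest integer with $2^{-s}>\epsilon$. The definition of $D$ gives

$$
2^{-D}\le\epsilon<\mathbb P[\mathrm{Bin}(D-1,1/2)\le r]\le D^r2^{1-D}.
$$

Hence $s<D$, and $s/D\to1$ as $\epsilon\to0$.

Any selection of $k-1$ sets from the first group and $s$ sets from the second fails with probability $2^{-s}>\epsilon$. Such a selection has $W=1+s/d(1/2)$, which tends to $2$. This proves the first claim.

If $w^Tx\ge1$ is valid for $X$, then each group has total weight at least $1$. Selecting the $k-1$ heaviest sets of the first group and the $s$ heaviest of the second gives an infeasible point with

$$
w^Tx\ge\frac{k-1}k+\frac sD .
$$

The right-hand side tends to $2-1/k$, which proves the second claim. ∎
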